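# Edgeworth Expansion for k-Spatial Medians and k-Means

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sampling distribution of the optimal k-medians and k-means centers is determined to second order, for fixed k and fixed dimension. The density and its gradient are assumed to decay exponentially, and the population optimum to be unique with positive definite Hessian. The normal approximation then has error $O(n^{-1/2})$ in total variation, and an explicit correction reduces the error to $n^{-1}$ times a power of $\log n$. With one more derivative and centers in general position, the correction is an Edgeworth term. In that case a bootstrap from a suitably smooth density estimate is second-order correct for the standardized centers. Confidence sets with coverage error $n^{-1}$, up to logarithms, are also obtained without estimating the Hessian.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution $F$ on $R^d$ with density $f$, and put $\rho(y)=|y|^q/q$. The observations are divided into $k$ clusters by

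(a) choosing $m_n=(m_{n1},\dots,m_{nk})$ to minimize $W_n(m)=n^{-1}\sum_i\min_j\rho(m_j-X_i)$, and

(b) attaching each observation to the closest center.

We consider k-medians ($q=1$, $d\ge2$) and k-means ($q=2$, $d\ge1$). The population criterion is $W=EW_n$, and its minimizer is $m_0$.

Pollard (1981, 1982) proved consistency and, for k-means, asymptotic normality. García-Escudero, Gordaliza and Matrán (1999) treated trimmed versions with general penalties. Jhun (1986) proposed the bootstrap for k-medians, as a way to approximate the law of $U_n=n^{1/2}(m_n-m_0)$ and to form confidence sets without estimating the limiting covariance matrix. These are first-order results. They do not say how accurate an approximation is, or how to improve it.

Finer results exist for smooth criteria (Bhattacharya and Ghosh, 1978; Shao and Zhang, 2022), sample quantiles (Reiss, 1976), scalar M-estimators (Bentkus, Bloznelis and Götze, 1997) and regression quantiles (Portnoy, 2012). They do not cover clustering, where the criterion is multivariate, nonsmooth and nonconvex. The score jumps when an observation changes cluster, so linearization leaves a remainder of order $n^{-1/4}$, as for quantiles (Kiefer, 1967). This is much larger than the term we want to find. To our knowledge, neither an Edgeworth expansion nor a Berry–Esseen bound of order $n^{-1/2}$ has been available for $k\ge2$.

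Both are proved in this paper, in total variation, under the conditions of Section 2. We compute the density of $m_n$ directly, following the approach of Skovgaard (1990), Jensen and Wood (1998) and Almudevar, Field and Robinson (2000) for smooth estimating equations. The new difficulty is that a local minimum close to $m_0$ need not be global. We show that the probability of its being global reduces to the volume of the Voronoi cell of a lattice, and hence to a determinant. For a scalar parameter this identity is a relative of the ballot theorem (Takács, 1967).

## 2. Theory

Put $p=kd$ and $\phi_j(x,m)=\rho(m_j-x)$. Let $\eta_j$ and $H_j$ be the gradient and Hessian of $\phi_j$ in $m\in R^p$. The symbols $\phi,\eta,H$ without subscript refer to the center closest to $x$. Let $C_j(m)$ be the Voronoi cells and $S_{ij}(m)$, $i<j$, their common faces. On $S_{ij}(m)$ define

$$v=\eta_i-\eta_j,\qquad \bar\eta=\tfrac12(\eta_i+\eta_j),\qquad w=\frac{|x-m_i|^{2-q}}{|m_i-m_j|},\qquad d\nu_m=wf\,dS,$$

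where $dS$ is surface measure (counting measure if $d=1$). Let $\mu(m)$ and $V(m)$ be the mean and covariance of $\eta(X,m)$, and put

$$A(m)=\int H\,dF,\qquad B(m)=\int vv^\top d\nu_m,\qquad \Gamma(m)=A(m)-B(m).$$

By Lemma 1 below, $\Gamma(m)$ is the Hessian of $W$. The Hessian of the sample criterion, used in formula (4) of Jhun (1986), is an average of $H$. It reflects $A$ but not the boundary term $B$.

We use the following conditions.

(i) $f$ is continuously differentiable, and $f(x)+|\nabla f(x)|\le C_0e^{-c_0|x|}$ for some $C_0,c_0>0$.

(ii) $m_0$ is unique up to relabeling, and $\Gamma=\Gamma(m_0)$ is positive definite.

(iii) $f$ has continuous second derivatives, also bounded by $C_0e^{-c_0|x|}$. Any $d+1$ or fewer of the centers $m_{0j}$ are affinely independent, and no $d+2$ of them lie on a sphere.

Finite normal mixtures satisfy the conditions on the density. The geometric part of (iii) is automatic when $k\le2$ or $d=1$.

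Let $m_n$ be any measurable global minimizer, labeled so as to be closest to $m_0$. Write $V=V(m_0)$ and $\Sigma=\Gamma^{-1}V\Gamma^{-1}$, and let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. With everything evaluated at $m_0$, define for $y\in R^p$

$$\Lambda(y)=\int H\,(y^\top\eta)\,dF-\int vv^\top(y^\top\bar\eta)\,d\nu_{m_0},$$

$$Q(y)=\tfrac16E(y^\top\eta)^3-\tfrac12E\{(y^\top\eta)\,\eta^\top V^{-1}\eta\}+\operatorname{tr}\{\Gamma^{-1}\Lambda(y)\}.$$

The notation $\tilde O(a_n)$ means $O(a_n\log^cn)$ for some constant $c$, and $\|\cdot\|_{TV}$ is the total variation norm.

**Theorem 1 :** Suppose (i) and (ii). With $m=m_0+n^{-1/2}u$ and $y=V^{-1}\Gamma u$, let

$$g_n(u)=\det\Gamma(m)\,\varphi_{V(m)}\big(n^{1/2}\mu(m)\big)-n^{-1/2}Q(y)\varphi_\Sigma(u)$$

for $|u|<\log^2n$, and let $g_n(u)=0$ otherwise. Then

$$\|\mathcal L(U_n)-g_n\|_{TV}=\tilde O(n^{-1}),\qquad \|\mathcal L(U_n)-\varphi_\Sigma\|_{TV}=O(n^{-1/2}).$$

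**Theorem 2 :** Suppose (i)–(iii). Let $\dot\Gamma$ and $\dot V$ be the derivatives of $\Gamma(m)$ and $V(m)$ at $m_0$ in the direction $u$. With $y$ as above, put

$$P(u)=\operatorname{tr}\big(\Gamma^{-1}\dot\Gamma-\tfrac12V^{-1}\dot V\big)+\tfrac12y^\top(\dot Vy-\dot\Gamma u)-Q(y).$$

Then $P$ is an odd polynomial of degree at most three, and

$$\big\|\mathcal L(U_n)-\varphi_\Sigma\,(1+n^{-1/2}P)\big\|_{TV}=\tilde O(n^{-1}).$$

**Proof :** See Appendix. ∎

Thus there is no term of order $n^{-1/4}$ in the distribution. The rate $n^{-1/2}$ is exact whenever $P\not\equiv0$. Since $P$ is odd, (i)–(iii) also imply that the normal approximation to $\Pr(\|U_n\|\le r)$ has error $\tilde O(n^{-1})$, uniformly in $r$ and in the choice of norm.

## 3. Applications and Examples

We first consider resampling from a density estimate $\hat f$. Let $\hat m$ and $\hat\Sigma$ be the values of $m_0$ and $\Sigma$ under $\hat f$. Compute $m_n^*$ from $n$ independent draws from $\hat f$, and put $U_n^*=n^{1/2}(m_n^*-\hat m)$. Write

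$$\|g\|_s=\sup_x\,e^{c_0|x|/2}\max_{|\alpha|\le s}|\partial^\alpha g(x)|.$$

**Theorem 3 :** Suppose (i) and (ii). Suppose also that $\hat f$ satisfies (i) with probability tending to one, and that $\|\hat f-f\|_0\to0$ in probability. Then

$$\|\mathcal L^*(U_n^*)-\mathcal L(U_n)\|_{TV}=O_p\big(\|\hat f-f\|_0+n^{-1/2}\big).$$

If also (iii) holds, and $\hat f$ satisfies its derivative bound with probability tending to one, then

$$\|\mathcal L^*(\hat\Sigma^{-1/2}U_n^*)-\mathcal L(\Sigma^{-1/2}U_n)\|_{TV}=O_p\big(n^{-1/2}\|\hat f-f\|_1\big)+\tilde O_p(n^{-1}).$$

**Proof :** See Appendix. ∎

The second bound is $o_p(n^{-1/2})$ whenever $\|\hat f-f\|_1\to0$ in probability. We do not determine the rate for resampling from the empirical distribution itself.

Confidence sets of second-order accuracy can be formed with no density estimate. Let $K$ be a fixed $s\times p$ matrix of rank $s$; for instance, $Km_0$ may be one center. Divide the sample into $J$ groups of size $N=\lfloor n/J\rfloor$, and compute the optimal centers $m^{(j)}$ of each group. Label them by any rule that agrees with ours near $m_0$. Let $\bar\theta$ and $S$ be the sample mean and covariance of the vectors $Km^{(j)}$.

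**Theorem 4 :** Suppose (i)–(iii) and $s<J\le\log^2n$. Then Hotelling's ellipsoid

$$\Big\{\theta:\ J(\bar\theta-\theta)^\top S^{-1}(\bar\theta-\theta)\le\frac{s(J-1)}{J-s}F_{s,J-s}(1-\alpha)\Big\}$$

covers $Km_0$ with probability $1-\alpha+\tilde O(n^{-1})$. If $J\to\infty$, it has asymptotically the size and shape of the Wald ellipsoid with $\Sigma$ known.

**Proof :** By Theorem 2, the vectors $u_j=N^{1/2}(m^{(j)}-m_0)$ have a joint law within $\tilde O(n^{-1})$ in total variation of

$$\Big\{1+N^{-1/2}\sum_jP(u_j)\Big\}\prod_j\varphi_\Sigma(u_j).$$

The coverage event is unchanged when all the $u_j$ change sign, so the term in $P$ integrates to zero over it. The leading term gives exactly $1-\alpha$. The joint law is also within $o(1)$ of the normal product, so $NS\to K\Sigma K^\top$ in probability when $J\to\infty$. ∎

This use of parity is familiar for batching methods; see He and Lam (2024). What was missing for clustering was the expansion.

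**Example :** Consider 2-means for the standard normal law on the line. Take as coordinates the midpoint of the two centers and half their distance. Put $a=(2/\pi)^{1/2}$, $\omega=1-a^2$ and $\kappa=2a^3-a$. The optimum is $(0,a)$, and

$$\Gamma=\begin{pmatrix}\omega&0\\0&1\end{pmatrix},\quad V=\omega I,\quad \dot\Gamma=-a\begin{pmatrix}u_2&u_1\\u_1&0\end{pmatrix},\quad \dot V=-a^3u_1\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Also $Q(y)=-\kappa(y_2^3+3y_1^2y_2)/6-ay_2$. Hence

$$P(u)=a\,u_1^2u_2+\frac{\kappa}{6\omega^3}u_2^3,$$

and the error of the normal approximation has exact order $n^{-1/2}$.

## Appendix

Put $L=\log^2n$ and $T=L^6$. A quantity is called *negligible* if it is $O(n^{-s})$ for every $s$. The letters $c,C$ denote positive constants that may change.

The optimal centers are distinct and their cells have positive probability, since a redundant center could be moved so as to lower $W$. In particular $V$ is positive definite. Fix a small closed ball $\mathcal U$ about $m_0$. Fix also balls $D_j$ on which $f\ge c$, such that for all $m\in\mathcal U$ the ball $D_j$ lies in $C_j(m)$, away from its boundary and from $m_j$.

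### Preliminary lemmas

**Lemma 1 :** On $\mathcal U$, the gradient of $W$ is $\mu$ and its Hessian is $\Gamma(m)$. The matrices $A,B,V$, the third moments of $\eta$, and the coefficients of $\Lambda$ are Lipschitz in $m$. Under (iii), $\Gamma(m)$ and $V(m)$ are twice continuously differentiable.

**Proof :** For distinct $i,j,l$ write $e_1=m_j-m_i$ and $m_l-m_i=\theta e_1+e_2$, with $e_2\perp e_1$. Then

$$(|x-m_l|^2-|x-m_i|^2)-\theta(|x-m_j|^2-|x-m_i|^2)=\theta(\theta-1)|e_1|^2+|e_2|^2-2(x-m_i)^\top e_2 .$$

If $e_2$ is small, $\theta$ is bounded away from 0 and 1. So if both bisectors pass within $c$ of a point with $|x|\le R$, where $R\ge1$, they form an angle of at least $c/R$. Consequently, the set $Z$ of points $|x|\le R$ within $\delta$ of both bisectors satisfies

$$\operatorname{vol}(Z)\le C\delta^2R^{d-1},\qquad \operatorname{area}(Z\cap\text{either bisector})\le C\delta R^{d-1}.\tag{1}$$

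Clearly $\nabla W=\mu$. Moving $m$ by $\Delta$ changes $\phi_j-\phi_i$ by $-v^\top\Delta$ to first order, and a point passing from cell $i$ to cell $j$ changes $\eta$ by $-v$. On the face, $|\nabla_x(\phi_j-\phi_i)|=1/w$. The coarea formula therefore gives the boundary contribution $-B(m)\Delta$ to the change in $\mu$. Points near two bisectors contribute only second-order terms, by (1). The interiors of the cells contribute $A(m)\Delta$.

In an integral over $C_j(m)$, substitute $x=m_j-z$. This fixes the integrable singularity at $z=0$. When $m$ moves by $\Delta$, the faces move by $O(|\Delta|(1+|x|))$, so (i) gives the Lipschitz bound. For a face integral, carry one bisector onto the other by a rigid motion within $O(|\Delta|)$ of the identity. The two faces then differ by a set controlled by (1), and (i) again applies.

Under (iii), the cells and faces have constant combinatorial type near $m_0$, including at infinity. After triangulation, they are finite unions of images of fixed simplicial polyhedra under affine maps that depend smoothly on $m$. Separate a neighborhood of $z=0$ by a smooth cutoff, and differentiate twice under the integral sign. ∎

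We may now assume $\Gamma(m)\ge cI$ on $\mathcal U$. The next lemma is the key identity.

**Lemma 2 :** Let $v_1,\dots,v_r\in R^p$ and $B=(2T)^{-1}\sum_av_av_a^\top$. Let $A$ be symmetric with $A-B$ positive definite. For independent $\tau_a$ uniform on $(-T,T)$, put

$$e(h)=\tfrac12h^\top Ah+\sum_a\min_{l\in\mathbb Z}\{Tl^2+l(\tau_a-v_a^\top h)\}.$$

Then

$$\Pr\{e(h)\ge0\text{ for all }h\}=\det(A-B)/\det A.\tag{2}$$

If $A-B\ge cI$, $A\le CI$ and $r\le CT$, then outside an event of negligible probability $e(h)>0$ for all $|h|\ge L^4$.

**Proof :** Let $R=2TI_r-(v_a^\top A^{-1}v_b)_{a,b}$, which is positive definite because $A-B$ is. Minimizing over $h$ first shows that the event in (2) is

$$\tfrac12l^\top Rl+l^\top\tau\ge0\quad\text{for all }l\in\mathbb Z^r.$$

This says that the origin is a closest point of $\mathbb Z^r$ to $-R^{-1}\tau$ in the metric defined by $R$. The Voronoi cell of the origin tiles space under $\mathbb Z^r$, so it has volume one. The set of such $\tau$ therefore has volume $\det R$. Taking $l$ to be a signed coordinate vector shows that this set lies in $[-T,T]^r$. Finally, $\det R/(2T)^r=\det(I_p-A^{-1}B)$ by Sylvester's identity.

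For the last assertion, let $\langle x\rangle$ be the distance from $x$ to $2T\mathbb Z$. Completing the square gives

$$e(h)=\tfrac12h^\top(A-B)h+\sum_a\frac{2\tau_av_a^\top h+\langle v_a^\top h-\tau_a\rangle^2-\tau_a^2}{4T}.$$

The summands are independent with mean zero. The $a$th is bounded by $|v_a^\top h|$ and is $|v_a|$-Lipschitz in $h$. Moreover $\sum_a(v_a^\top h)^2\le CT|h|^2$ and $\sum_a|v_a|\le CT$. Positivity is thus automatic when $|h|$ exceeds a large multiple of $T$. At any remaining $|h|\ge L^4$, Hoeffding's inequality gives $e(h)\ge c|h|^2$ except with probability $e^{-c|h|^2/T}\le e^{-cL^2}$. A union bound over a net of mesh $1/T$ finishes the proof. ∎

**Lemma 3 :** Fix $m\in\mathcal U$. Let the observations come from a law on $\{|x|\le L+1\}$ within $\tilde O(n^{-2})$ of $F$ in total variation. Put $D(x,\Delta)=\phi(x,m+\Delta)-\phi(x,m)-\eta(x,m)^\top\Delta$. Outside an event of negligible probability,

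$$\sum_iD(X_i,\Delta)\ge cn|\Delta|^2\quad\text{whenever }m+\Delta\in\mathcal U,\ |\Delta|\ge L^2/n.$$

**Proof :** Under $F$ we have $ED\ge c|\Delta|^2$. Also $D\le D_0$, where $D_0\ge0$ is the same remainder with the label of $x$ held fixed. Since $ED_0\le C|\Delta|^2$, we get $E|D|\le2ED_0-ED\le C|\Delta|^2$. These bounds survive the change of law, under which $|D|\le CL|\Delta|$. Bernstein's inequality gives failure probability at most $e^{-cn|\Delta|/L}\le e^{-cL}$ for each $\Delta$. Take a union bound over a net of mesh $n^{-3}$. ∎

We also need bounds for sums of scores. Write $F$ as a mixture in which, for each $j$, a fixed $C^\infty$ density $f_j$ supported in $D_j$ has positive weight. Under $f_j$, the $j$th block of $\eta$ has a smooth density on $R^d$ if $q=2$, and on the unit sphere if $q=1$. Its covariance is nonsingular. Its characteristic function is $O(|\theta|^{-1/2})$, uniformly in $m\in\mathcal U$, by the Fourier decay of smooth measures on spheres (Stein, 1993, Chapter VIII). Hence any score distribution containing these components has

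$$|Ee^{i\theta^\top\eta}|\le\exp\{-c\min(|\theta|^2,1)\}.$$

This includes all the modified scores used below.

Let $\gamma(x)=n^p\gamma_0(nx)$, where $\gamma_0$ is a symmetric $C^\infty$ density supported in the unit ball of $R^p$. For a sum $S_N$ of $N$ independent scores, put $\pi_N(x)=E\gamma(x-S_N)$. Fourier inversion gives, for $L\le N\le n$,

$$\sup_x|\partial^\alpha\pi_N(x)|\le CN^{-(p+|\alpha|)/2},\qquad|\alpha|\le2.\tag{3}$$

In particular, $S_N$ lies in a given ball of radius $R\ge1$ with probability at most $CR^pN^{-p/2}$.

Suppose further that $N\ge n/2$, and that the scores are identically distributed with mean $\bar\mu$, covariance $\bar V\ge cI$ and bounded fourth moments. The usual expansion of the characteristic function (Bhattacharya and Ranga Rao, 1976, Chapter 2) then gives, uniformly in $x$,

$$\begin{aligned}N^{p/2}\pi_N(N\bar\mu+N^{1/2}x)&=\varphi_{\bar V}(x)\{1+N^{-1/2}Q_0(\bar V^{-1}x)\}+O(N^{-1}),\\ N^{(p+1)/2}\nabla\pi_N(N\bar\mu+N^{1/2}x)&=\nabla\varphi_{\bar V}(x)+O(N^{-1/2}).\end{aligned}\tag{4}$$

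Here $Q_0$ consists of the first two terms of $Q$, computed for the centered score.

### Proof of Theorem 1

**Step 1) A formula for the density.** Outside an event of negligible probability, all $|X_i|\le L$. The optimal centers then lie in that ball, where $W_n-W$ is uniformly $o(1)$ by Hoeffding's inequality on a net. Outside the relabeled copies of $\mathcal U$, the function $W$ exceeds its minimum by a positive amount. This follows from (ii) and the fact that fewer than $k$ centers do strictly worse. We may therefore take $m_n$ to minimize $\Phi=nW_n$ over $\mathcal U$.

Bernstein's inequality gives $|\sum_i\eta(X_i,m_0)|\le n^{1/2}L^{3/4}$ outside an event of negligible probability. Together with Lemma 3, this shows that $\Pr(|U_n|\ge L)$ is negligible.

Record the mixture component of each observation. Let $\mathcal R$ be the event that every $f_j$ supplies at least $2d+4$ observations, and call the first $2d+4$ from each the *reserve*. Then $\Pr(\mathcal R^c)\le Ce^{-cn}$.

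On $\mathcal R$ the minimizer is almost surely unique. Indeed, $\min_{\mathcal U}\Phi$ is Lipschitz in a reserve point $x\in D_j$, and so is differentiable at almost every $x$. At such a point, all minimizers have the same value of $\nabla\rho(m_j-x)$. This determines $m_j$ if $q=2$. If $q=1$, three noncollinear reserve points determine it.

Fix $0<\epsilon<1/n$. If $q=1$, replace $\rho(y)$ by $(|y|^2+\epsilon^2)/(2\epsilon)$ on $|y|<\epsilon$, retaining the notation $\Phi,\eta,H$. Put $G(m)=\sum_i\eta(X_i,m)$. Let $\zeta$ be independent of the sample, with the uniform density $\delta_\epsilon$ on the ball of radius $\epsilon$. The minimizer of $\Phi(m)-\zeta^\top m$ over $\mathcal U$ is unique for almost every $\zeta$. On $\mathcal R$ it converges almost surely to $m_n$ as $\epsilon\to0$.

For real $b$, define

$$Y_b=\det\{n^{-1}(\nabla G(m)+bI)\}\,1_{\mathcal C_b},$$

where $\mathcal C_b$ is the event

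$$\Phi(m+\Delta)-\Phi(m)-G(m)^\top\Delta+\tfrac b2|\Delta|^2\ge0\quad\text{for all }m+\Delta\in\mathcal U.$$

An interior minimizer of the perturbed criterion has no observation on a face. Otherwise the two assignments of that observation would have different gradients, both equal to $\zeta$. Interior minimizers are therefore exactly the points off these faces with $G(m)=\zeta$ at which $\mathcal C_0$ holds.

Apply the area formula on each region where the assignment is constant. On $\mathcal R$, the perturbed minimizer has density $n^pE[Y_0\delta_\epsilon(G);\mathcal R]$ at an interior point $m$. It is enough to prove

$$E[Y_0\delta_\epsilon(G);\mathcal R]=n^{-p/2}g_n(u)+\tilde O(n^{-p/2-1}),\qquad m=m_0+n^{-1/2}u,\tag{5}$$

uniformly in $|u|<L$ and $\epsilon$. For then we may integrate against nonnegative continuous functions and let $\epsilon\to0$. The restriction of the law of $U_n$ to $\mathcal R$ has a density within $\tilde O(n^{-1})$ of $g_n$ on $|u|<L$, which proves the first assertion. Fix such an $m$ from now on.

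**Step 2) A product model near the faces.** Let $S_{ij}^\circ$ consist of the points $\xi\in S_{ij}$ with $|\xi|\le L$ at which $\phi_l-\phi_i\ge T^2/n$ for all $l\ne i,j$. For $|t|<T$, let $x(\xi,t)$ be the point on the normal through $\xi$ at which $\phi_j-\phi_i=t/n$. Its signed distance from $\xi$ has $t$-derivative $n^{-1}w(\xi)\{1+\tilde O(n^{-1})\}$. These points form the *strip*.

The *bulk* consists of the points $|x|\le L$ at which the smallest $\phi_j$ is at least $T/n$ below all the others. If $q=1$, bulk points must also be at distance at least $T/n$ from every center. By (1) and (i), the points outside both strip and bulk have probability $\tilde O(n^{-2})$. The omitted parts of the faces have $\nu_m$-measure $\tilde O(n^{-1})$.

Let $\tilde F$ be the normalization of the measure that equals $F$ on the bulk, equals $n^{-1}\nu_m(d\xi)\,dt$ on the strip, and vanishes elsewhere. Since $f$ is Lipschitz,

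$$\|F-\tilde F\|_{TV}=\tilde O(n^{-2}).$$

For a strip point put $\sigma=\operatorname{sign}t$, and replace its score by $\bar\eta(\xi)+\sigma v(\xi)/2$. This changes the score by $\tilde O(n^{-1})$. Let $G^\circ$ be the resulting sum, and let $r$ be the number of strip observations.

We need a crude bound. Let $|H|_a$ be the product of the $a$ largest eigenvalues of $H$, with $|H|_0=1$. For $q=1$, direct integration gives

$$\int_{|x-m_j|<s}|H|_a\,dx\le Cs^{d-a},\qquad 0\le a\le d,\quad\epsilon\le s\le1.\tag{6}$$

So $E|H|_a\le C$ under both $F$ and $\tilde F$, for either value of $q$. Let $\chi$ be $\gamma$ or the indicator of a fixed ball, and let $b_0\ge0$ be fixed. If $X_2,\dots,X_n$ are independent, each with law $F$ or $\tilde F$, then

$$E\big[\det\{n^{-1}(\nabla G+b_0I)\}\chi(G)\mid X_1=x\big]\le Cn^{-p/2}\sum_{a=0}^dn^{-a}|H(x)|_a,\tag{7}$$

and the same holds with $\chi(G^\circ)$. To see this, expand the determinant by columns. A term involves at most $p$ observations, and one that supplies $a$ columns contributes at most $n^{-a}|H|_a$. Integrate $\chi$ over the unused observations by (3), and sum.

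The reserve contributes to $\Phi$ a function whose Hessian on $\mathcal U$ lies between $0$ and $b_0I$, for a constant $b_0$. Let $Y_b'$ be $Y_b$ computed without the reserve, keeping the normalization $n^{-1}$. Then

$$Y_{-b_0}\le Y_0'\le Y_0\le Y_{b_0}'\le Y_{b_0}.$$

Given the component labels and all other observations, the sum of the reserve scores has a Lipschitz density with bounded support. This follows from the Fourier decay above. Thus, in an expectation against $Y_0'$ or $Y_{b_0}'$ on $\mathcal R$, replacing $\delta_\epsilon(G)$ by $\gamma(G^\circ)$ costs at most

$$\tilde O(n^{-1})\,E\big[Y_{b_0}(1+r)(1_{|G|\le C}+1_{|G^\circ|\le C})\big]=\tilde O(n^{-p/2-1}).$$

Here we used (7) and the fact that the strip has probability $\tilde O(n^{-1})$. The restriction to $\mathcal R$ can now be removed at negligible cost. Indeed $\gamma\le Cn^p$, and the determinant has bounded expectation given the component labels.

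Next change the laws of the observations from $F$ to $\tilde F$, one at a time. By (6),

$$\int\sum_an^{-a}|H|_a\,d|F-\tilde F|=\tilde O(n^{-2}).$$

By (7), the $n$ changes together cost $\tilde O(n^{-p/2-1})$. Hence (5) will follow if its right side is shown to equal $E[Y_b\gamma(G^\circ)]$ under $\tilde F$, for $b=\pm b_0$.

All further expectations are under $\tilde F$. The integrands are now bounded by powers of $n$, so events of negligible probability may be discarded or restored freely.

**Step 3) The event of global minimality.** Index the strip observations by $a=1,\dots,r$, and put $v_a=v(\xi_a)$ and

$$\hat A=n^{-1}\sum_{\rm bulk}H(X_i,m),\qquad\hat B=(2T)^{-1}\sum_av_av_a^\top.$$

The $t_a$ are independent and uniform on $(-T,T)$, given everything else. On the bulk, $|H|\le n/T$ and $E|H|^2=\tilde O(1)$. Also $|v_a|\le CL$. By Bernstein's inequality we may assume that $r\le CT$, that $\hat A$ lies in a small fixed closed ball $\mathcal A$ about $A(m_0)$, and that $\hat A-\hat B\ge cI$. The determinant in $Y_b$ is then $\det\hat A+\tilde O(n^{-1})$.

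Put $\Delta=h/n$. By Lemma 3, only $|h|\le L^4$ matters in $\mathcal C_b$. The modification of $\rho$ does not affect this, since it only increases $\rho$ and is inactive at $m$. In this range no bulk point changes cluster, and a strip point can only cross its own face.

Suppose exactly the strip points in a set $S$ are reassigned. By Taylor's formula, $n$ times the expression defining $\mathcal C_b$ equals

$$\tfrac12h^\top\hat Ah+\sum_{a\in S}(|t_a|-\sigma_av_a^\top h),\tag{8}$$

with error at most $\beta$. For empty $S$ the error is at most $\beta|h|^2$. Here

$$\beta=\tilde O(n^{-1})\Big\{1+1_{q=1}\,n^{-1}\sum_{\rm bulk}\min_j|X_i-m_j|^{-2}\Big\},$$

with a deterministic first factor. By (3), $E[\beta\gamma(G^\circ)]=\tilde O(n^{-p/2-1})$.

Let $e_0(h)$ be the minimum of (8) over $S$. Put $v_S=\sum_{a\in S}\sigma_av_a$ and

$$s(\hat A)=\min_{S\ne\emptyset}\Big\{\sum_{a\in S}|t_a|-\tfrac12v_S^\top\hat A^{-1}v_S\Big\},$$

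with $s=+\infty$ if $r=0$. Then $\min_he_0(h)=\min\{0,s(\hat A)\}$.

Apply Lemma 2 with $\hat A$, $\hat B$ and $\tau_a=t_a-\sigma_aT$, which is again uniform on $(-T,T)$. Restricting $l$ to $\{0,\sigma_a\}$ in $e(h)$ gives $e_0(h)$. Thus $e_0\ge e$. Equality holds for $|h|\le L^4$, because there $|v_a^\top h|\le T$.

Outside an event of negligible probability, both functions are positive for $|h|\ge L^4$. By (2), up to a negligible error,

$$\det\hat A\ \Pr\{s(\hat A)\ge0\mid\text{bulk},\xi_1,\dots,\xi_r\}=\det(\hat A-\hat B).\tag{9}$$

Also, by (8), the events $\mathcal C_b$ and $\{s(\hat A)\ge0\}$ agree unless $|s(\hat A)|\le\beta$ or $\beta\ge c$.

Increasing all the $|t_a|$ by $x$ increases $s$ by at least $x$. Hence, conditionally on everything except the $|t_a|$,

$$\Pr\{|s(\hat A)|\le x\}\le2rx/T.\tag{10}$$

Neither $G^\circ$ nor $\beta$ depends on the $|t_a|$. We may therefore replace $\mathcal C_b$ by $\{s(\hat A)\ge0\}$ at a cost of $\tilde O(n^{-p/2-1})$.

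For $A'\in\mathcal A$, define $\Psi_\sigma(A')=\det A'\,\Pr\{s(A')\ge0\mid\sigma,\xi\}$. Put

$$\bar G=\sum_{\rm bulk}\eta(X_i,m)+\sum_a\bar\eta(\xi_a),\qquad z_\sigma=\tfrac12\sum_a\sigma_av_a.$$

We have shown that

$$E[Y_b\gamma(G^\circ)]=E[\Psi_\sigma(\hat A)\gamma(\bar G+z_\sigma)]+\tilde O(n^{-p/2-1}).\tag{11}$$

The function $s$ is $\tilde O(1)$-Lipschitz on $\mathcal A$, so by (10) the same is true of $\Psi_\sigma$. Extend $\Psi_\sigma$ to all symmetric matrices by projecting onto $\mathcal A$.

**Step 4) Removing the signs from the score.** To use (9), we must remove $z_\sigma$ from (11). Now $\Psi_{-\sigma}=\Psi_\sigma$ and $z_{-\sigma}=-z_\sigma$. Condition on the strip observations. It suffices to show, for a bounded $\tilde O(1)$-Lipschitz function $\Psi$ and $|z|=\tilde O(1)$, that

$$E\big[\Psi(\hat A)\{\gamma(\bar G+z)+\gamma(\bar G-z)-2\gamma(\bar G)\}\big]=\tilde O(n^{-p/2-1}).\tag{12}$$

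Divide the bulk observations into successive blocks, each containing half of those that remain. Stop when between $L$ and $3L$ remain, and let these form the last block. Let $N_j$ be the size of block $j$. Let $A_j$ be $\hat A$ with the contributions of all blocks after the $j$th replaced by their means. Then $A_0$ is constant, $A_j-A_{j-1}$ depends only on block $j$, and

$$E|A_j-A_{j-1}|=\tilde O(N_j^{1/2}/n).\tag{13}$$

Write $\Psi(\hat A)=\Psi(A_0)+\sum_j\{\Psi(A_j)-\Psi(A_{j-1})\}$. The constant term satisfies (12), by (3) with $|\alpha|=2$.

Consider a block $j$ other than the last, and integrate the braces in (12) over the later blocks. By (3) with $|\alpha|=1$, the result is $\tilde O(N_j^{-(p+1)/2})$. By Hoeffding's inequality, it is negligible unless the score sum of the first $j$ blocks lies in a certain ball of radius $\tilde O(N_j^{1/2})$.

For $j\ge2$, integration over block 1 shows that this ball has probability $\tilde O(N_j^{p/2}n^{-p/2})$, conditionally on blocks $2,\dots,j$. For $j=1$ the same bound is trivial. With (13), the $j$th term contributes

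$$\tilde O\big(N_j^{1/2}n^{-1}\cdot N_j^{-(p+1)/2}\cdot N_j^{p/2}n^{-p/2}\big)=\tilde O(n^{-p/2-1}).$$

For the last block, (13) is already $\tilde O(n^{-1})$, and integrating $\gamma$ over block 1 supplies the factor $Cn^{-p/2}$. There are $O(\log n)$ blocks, so (12) follows.

We can now average over the signs in (11) and apply (9):

$$E[Y_b\gamma(G^\circ)]=E[\det(\hat A-\hat B)\gamma(\bar G)]+\tilde O(n^{-p/2-1}).\tag{14}$$

**Step 5) Evaluation.** Write $\hat A-\hat B=n^{-1}\sum_iM_i$ and $\bar G=\sum_iZ_i$. The pairs $(M_i,Z_i)$ are independent and identically distributed. They equal $(H,\eta)$ on the bulk and $(-nvv^\top/(2T),\bar\eta)$ on the strip.

By the construction of $\tilde F$ and the symmetry of the signs,

$$EZ=\mu(m)+\tilde O(n^{-2}),\quad\operatorname{Cov}Z=V(m)+\tilde O(n^{-1}),\quad EM=\Gamma(m)+\tilde O(n^{-1}).$$

Also $E|M|\le C$. By Lemma 1, the third moments of $Z$ and the coefficients of $y\mapsto E[M\,y^\top Z]$ are within $\tilde O(n^{-1/2})$ of those of $\eta(X,m_0)$ and $\Lambda$, respectively.

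Expand the determinant in (14) by columns. A term that takes two columns from the same strip observation vanishes, since its matrix has rank one. Bulk observations supplying $a\ge2$ columns contribute, after summation over the index, a factor

$$n^{1-a}E[|H|^a;\text{bulk}]=\tilde O(n^{-1}).$$

By (3), terms with repeated indices therefore total $\tilde O(n^{-p/2-1})$. With the same error, the remaining terms equal

$$E\Big[\det(M_1\mathbf e_1,\dots,M_p\mathbf e_p)\ \pi_{n-p}\Big(-\sum_{i\le p}Z_i\Big)\Big],$$

where the $\mathbf e_i$ are the coordinate vectors and $\pi_{n-p}$ is formed from the $Z_i$. Expand $\pi_{n-p}$ to first order at zero, bounding the remainder by (3). Independence and multilinearity give

$$\det\Gamma(m)\Big[\pi_{n-p}(0)-\operatorname{tr}\big\{\Gamma(m)^{-1}E[M\,Z^\top\nabla\pi_{n-p}(0)]\big\}\Big]+\tilde O(n^{-p/2-1}).$$

Now apply (4) at $x=-n^{1/2}\mu(m)+\tilde O(n^{-1})$. In the terms carrying a factor $n^{-1/2}$, we may replace $n^{1/2}\mu(m)$ by $\Gamma u$ and all coefficients by their values at $m_0$. Since $\det\Gamma\,\varphi_V(\Gamma u)=\varphi_\Sigma(u)$, the result is $n^{-p/2}g_n(u)+\tilde O(n^{-p/2-1})$. This proves (5).

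Finally, the Lipschitz bounds of Lemma 1 give

$$g_n(u)=\varphi_\Sigma(u)\{1+O(n^{-1/2}(1+|u|^3))\},\qquad|u|<L.$$

Integration proves the second assertion. ∎

### Proof of Theorem 2

By Lemma 1, uniformly in $|u|<L$ and with errors $\tilde O(n^{-1})$,

$$\Gamma(m)=\Gamma+n^{-1/2}\dot\Gamma,\quad V(m)=V+n^{-1/2}\dot V,\quad n^{1/2}\mu(m)=\Gamma u+\tfrac12n^{-1/2}\dot\Gamma u.$$

Substitution gives $g_n=\varphi_\Sigma\{1+n^{-1/2}P+\tilde O(n^{-1})\}$ on that ball. The Gaussian tails outside it are negligible. Every term of $P$ is linear or cubic in $u$. ∎

### Proof of Theorem 3

The constants in the preceding proofs depend on $f$ only through:

- $C_0$, $c_0$, the sets $\mathcal U$ and $D_j$, and the lower bound for $f$ on the $D_j$;
- the lower bounds for $\Gamma(m)$ and $V(m)$ on $\mathcal U$;
- the excess of $W$ over its minimum outside the relabeled copies of $\mathcal U$.

Let $g$ be a density satisfying the same derivative bounds, with $\|g-f\|_0$ small. On $\mathcal U$, the quantities $W$, $\mu$, $\Gamma$ and $V$ change by $O(\|g-f\|_0)$. The same bound for $W$ holds whenever some center lies in a fixed large ball, and otherwise both criteria are large. Hence $g$ has a unique optimum, within $O(\|g-f\|_0)$ of $m_0$, and Theorems 1 and 2 hold uniformly in such $g$.

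The matrix $\Sigma$ changes by $O(\|g-f\|_0)$, and so does $\varphi_\Sigma$ in total variation. Theorem 1 with $g=\hat f$ gives the first assertion.

Under (iii), the proof of Lemma 1 shows that $\dot\Gamma$ and $\dot V$ involve the density only through it and its first derivatives. The coefficients of $x\mapsto P(\Sigma^{1/2}x)$ therefore change by $O(\|g-f\|_1)$. The two standardized expansions have the same leading term, and subtracting them gives the second assertion. ∎

## References

(1) Almudevar, A., Field, C. and Robinson, J. (2000). The Density of Multivariate M-Estimates. *Ann. Statist.*, **28**, 275–297.

(2) Bentkus, V., Bloznelis, M. and Götze, F. (1997). A Berry–Esséen Bound for M-Estimators. *Scand. J. Statist.*, **24**, 485–502.

(3) Bhattacharya, R.N. and Ghosh, J.K. (1978). On the Validity of the Formal Edgeworth Expansion. *Ann. Statist.*, **6**, 434–451.

(4) Bhattacharya, R.N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions.* Wiley, New York.

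(5) García-Escudero, L.A., Gordaliza, A. and Matrán, C. (1999). A Central Limit Theorem for Multivariate Generalized Trimmed k-Means. *Ann. Statist.*, **27**, 1061–1079.

(6) He, S. and Lam, H. (2024). Higher-Order Coverage Errors of Batching Methods via Edgeworth Expansions on t-Statistics. *Ann. Statist.*, **52**.

(7) Jensen, J.L. and Wood, A.T.A. (1998). Large Deviation and Other Results for Minimum Contrast Estimators. *Ann. Inst. Statist. Math.*, **50**, 673–695.

(8) Jhun, M. (1986). Bootstrap Method for k-Spatial Medians. *J. Korean Statist. Soc.*, **15**, No. 1.

(9) Kiefer, J. (1967). On Bahadur's Representation of Sample Quantiles. *Ann. Math. Statist.*, **38**, 1323–1342.

(10) Pollard, D. (1981). Strong Consistency of k-Means Clustering. *Ann. Statist.*, **9**, 135–140.

(11) Pollard, D. (1982). A Central Limit Theorem for k-Means Clustering. *Ann. Probab.*, **10**, 919–926.

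(12) Portnoy, S. (2012). Nearly Root-n Approximation for Regression Quantile Processes. *Ann. Statist.*, **40**, 1714–1736.

(13) Reiss, R.-D. (1976). Asymptotic Expansions for Sample Quantiles. *Ann. Probab.*, **4**, 249–258.

(14) Shao, Q.-M. and Zhang, Z.-S. (2022). Berry–Esseen Bounds for Multivariate Nonlinear Statistics with Applications to M-Estimators and Stochastic Gradient Descent Algorithms. *Bernoulli*, **28**, 1548–1576.

(15) Skovgaard, I.M. (1990). On the Density of Minimum Contrast Estimators. *Ann. Statist.*, **18**, 779–789.

(16) Stein, E.M. (1993). *Harmonic Analysis.* Princeton University Press.

(17) Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes.* Wiley, New York.
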